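\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cp}{\mathrm{c_p}}
\newcommand{\adv}{\mathrm{adv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short proofs of the limitations of deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe and Sandon proved that descent algorithms on neural nets fail to learn certain efficiently learnable functions when the algorithm has limited memory per sample or is run with enough noise. We give a short, self-contained proof of their main theorem, on SGD with limited memory and function distributions of low cross-predictability. The proof is a telescoping sum and two uses of Cauchy-Schwarz. It needs no typical sequences, no information measures and no reduction to statistical queries.

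The same lemmas give their theorems on noisy GD and noisy SGD. For noisy SGD, which has the longest original proof, one comparison with a Gaussian random walk replaces the theory of blurrings. It also removes the assumption on third derivatives and makes the error per step exponentially small, so that the failure on parities lasts for exponentially many steps at the original noise level.
\end{abstract}

\tableofcontents

\section{Introduction}

Neural nets of polynomial size can represent all efficiently computable functions, but a descent algorithm may be unable to find the right weights. Abbe and Sandon \cite{AS18} proved such failures for arbitrary architectures. Their Theorem 1, which we take as the main theorem, treats stochastic gradient descent (SGD) when few weights are updated per sample. Their Theorems 2 and 3 treat noisy gradient descent (GD), and their Theorem 4 treats noisy SGD. Some constraint on the algorithm is needed, since SGD on a suitably designed net can emulate any efficient learner \cite{AS20}.

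This paper proves all four theorems at full strength. The simplification concerns the two theorems on SGD. For GD, the original argument is already short, and we include a condensed version of it.

\subsection{Learning parities and general function distributions}

Let $P_\X$ be a distribution on inputs, and let $P_\F$ be a distribution on functions from $\X$ to $\{+1,-1\}$. A target $F\sim P_\F$ is drawn once, and the learner sees inputs from $P_\X$ labelled by $F$. The cross-predictability of \cite{AS18} is
\[
\cp=\E_{F,F'}\big(\E_X F(X)F'(X)\big)^2,\qquad (X,F,F')\sim P_\X\times P_\F\times P_\F .
\]
In the case of \emph{parities}, $X$ is uniform on $\{+1,-1\}^n$ and $F$ is uniform among the $2^n$ functions $\chi_A(x)=\prod_{i\in A}x_i$, $A\subseteq[n]$. Throughout the paper,
\[
\kappa=\cp^{1/4}\ \text{ in general},\qquad\qquad \kappa=2^{-n/2}\ \text{ for parities}.
\]

\subsection{Related works}

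{\bf The original proofs.} For limited memory, \cite[Section 5.3]{AS18} controls the likelihood ratio of the entire trace of the algorithm, by isolating typical traces and then good pairs of a trace and a target. For noisy SGD, \cite[Section 6.5]{AS18} shows that the law of the weights stays close to a mixture of Gaussians, called a blurring. This takes about a dozen intermediate statements, with Jacobian estimates, an extension theorem and repeated couplings. These results reappear in \cite{AS20}, and we know of no different proof for noisy SGD. We do keep two ideas from \cite{AS18}, and reprove them: the correlation bound of Lemma \ref{corr}, and the telescoping sum, which is used there for GD only. For parities, the correlation bound is the Fourier argument of \cite{BFJ94}; see also \cite{SSS17}.

{\bf Statistical queries and communication.} A learner that extracts few bits per sample can be simulated with statistical queries; see \cite{SVW16} and \cite[Appendix B.2]{Fel16}. As noted in \cite{AS18}, this offers another route to the limited-memory theorem for parities. That route needs a simulation theorem, followed by a query lower bound which itself rests on a correlation bound. We apply the correlation bound to the update directly. Bounds on the total memory, as in \cite{Raz16}, concern a different model.

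{\bf Privacy.} The closest argument to ours is that of Cheu and Ullman \cite{CU20}. They prove lower bounds for pan-private streaming algorithms by replacing samples with null samples one at a time, and they bound each step through mutual information. Our one-step bound, Lemma \ref{sample}, is a second-moment estimate in the spirit of chi-squared contraction \cite{ACT20} and dominated protocols \cite{CGKM20}. Spreading one displacement over many noise terms is the idea of privacy amplification by iteration \cite{FMTT18}, and a final window of steps is used in \cite{AT22}. Lemma \ref{drift} is a standard discrete Girsanov estimate, equivalently a case of R\'enyi composition \cite{Mir17}.

{\bf Other bounds for descent algorithms.} For noisy GD with the square loss, \cite{AB22} obtains a better dependence on the number of steps. SGD without added noise is studied in \cite{BS26}, for multi-index targets and predictors with a randomly initialized linear first layer.

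\section{Results}

\subsection{Definitions and models}

A neural net with $m$ edges has weights $w\in\R^m$. Thresholding its output gives a predictor $h_w:\X\to\{+1,-1\}$, and $\ell_z(w)$ denotes its loss on the sample $z=(x,y)$. The only fact that we use about the architecture is $m\ge n$, which holds because each of the $n$ input vertices has an outgoing edge. All maps are assumed measurable, a gradient is taken to be $0$ where it does not exist, and $|\cdot|$ is the Euclidean norm.

Training produces weights $W_0,\dots,W_T$, where $T\ge1$ and $W_0$ is independent of the target and the data. The \emph{accuracy} is $\pp\{h_{W_T}(X)=F(X)\}$ for a fresh input $X$. It equals $(1+\adv)/2$, where
\[
\adv=\E\,F(X)h_{W_T}(X).
\]
Below, $Z_t=(X_t,F(X_t))$ with $X_t$ i.i.d.\ under $P_\X$, and the $\xi_t\sim\N(0,\sigma^2I)$ are independent noise vectors with $\sigma>0$.

\begin{definition}[Limited memory]
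An algorithm has $(s,b)$-limited memory if each weight is stored on $b$ bits and each step changes at most $s$ weights. The changes at step $t$ may be any function of $Z_t$, of $W_0,\dots,W_{t-1}$ and of an independent random seed.
\end{definition}

This includes SGD with any rule for choosing the $s$ updated weights, such as coordinate descent.

\begin{definition}[Noisy GD]
Let $\psi_w(z)$ be $\nabla\ell_z(w)$ with each coordinate clipped to $[-B,B]$. Noisy GD with learning rate $\gamma$ and overflow range $B$ is the iteration
\[
W_t=W_{t-1}-\gamma\,\E_X\psi_{W_{t-1}}(X,F(X))+\xi_t .
\]
\end{definition}

\begin{definition}[Noisy SGD]
Noisy SGD starts from $W_0\sim\N(w_0,\sigma_0^2I)$, for any $w_0$, and iterates
\[
W_t=W_{t-1}-\gamma\nabla\ell_{Z_t}(W_{t-1})+\xi_t .
\]
Given $B,\tau>0$, step $t$ is \emph{regular} if, on the cube $\{w:\|w-W_{t-1}\|_\infty\le\tau\}$, the loss $\ell_{Z_t}$ is twice differentiable with all first and second partial derivatives in $[-B,B]$. We write $p$ for the probability that some step is irregular.
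\end{definition}

\subsection{Negative results}

\begin{theorem}\label{mem}
Every algorithm with $(s,b)$-limited memory satisfies
\[
\adv\le\kappa\big(1+T(m2^b)^{s/2}\big).
\]
In particular, if $\cp=o(1)$, $m=n^{O(1)}$, $b=O(\log n)$, $s=o(|\log\cp|/\log n)$ and $T\le\cp^{-1/24}$, then the accuracy is at most $1/2+\cp^{5/24-o(1)}=1/2+o(1)$.
\end{theorem}

The second sentence gives Theorem 1 of \cite{AS18}. The first shows that the failure persists when $1/24$ is replaced by any constant below $1/4$.

\begin{theorem}\label{gd}
Noisy GD satisfies $\adv\le\kappa\,(1+T\gamma B\sqrt m/\sigma)$.
\end{theorem}

For parities with $m=n^{O(1)}$ and $T,\gamma,B,\sigma^{-2}\le2^{n/10}$, the bound is $O(\sqrt m\,2^{-3n/20})=o(2^{-n/10})$, which gives Theorem 2 of \cite{AS18}. If $T,m,\gamma,B,1/\sigma$ are at most polynomial and $\cp=n^{-\omega(1)}$, the bound is $o(1)$, which gives their Theorem 3.

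\begin{theorem}\label{sgd}
Let $\lambda=m\gamma B$, assume that $0<\lambda\le\pi n/(80m)$, and set
\[
\sigma_0^2=\frac{800\lambda^2}{\pi n^2},\qquad \sigma^2=(2\lambda-\lambda^2)\sigma_0^2,\qquad \tau=\frac{160m\lambda}{\pi n}.
\]
Then noisy SGD on parities satisfies $\adv\le p+3Te^{-n/7}$.
\end{theorem}

\begin{remark}
These are exactly the parameters in the explicit form of Theorem 4 of \cite{AS18}, at the end of their Section 6.5. The bound on the accuracy there is
\[
1/2+2p'+T\big(360m^4B^2\gamma^2/(\pi n)+7(e/4)^{n/4}\big),
\]
where $p'\ge p$ also counts large third derivatives. Theorem \ref{sgd} implies it, because $e^{-1/7}<(e/4)^{1/4}$. The asymptotic form $1/2+2p'+O(Tm^4B^2\gamma^2/n)$ follows too. It is vacuous when $\lambda>\pi n/(80m)$, and otherwise it absorbs the exponential term, as $\gamma B\ge n^{-O(1)}$ for polynomial parameters.
\end{remark}

\section{Proof techniques}

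As in \cite{AS18}, we compare the true run with a \emph{null run}, in which the labels are fair coin flips. We pass from one to the other a step at a time, keeping null labels in the past and true labels in the future. The past is then independent of $F$, and the future cannot increase an $L_1$ distance. So it is enough to bound the effect of one true label on a null run.

For SGD, this effect is linear in $F$. It is therefore small whenever the laws of the next state, for the various samples, have densities of moderate $L_2$ norm with respect to a single measure $\mu$. It remains to choose $\mu$.
\begin{itemize}
\item With limited memory, $\mu$ is uniform on the states that can be reached in one step.
\item With noise, $\mu$ is a Gaussian centered on the noiseless trajectory started $k$ steps earlier. We take $k$ large enough for the accumulated noise to hide the last gradient, and small enough for the dynamics not to distort this noise too much.
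\end{itemize}
In the second case we condition on the weights at the start of the $k$ steps. Hence no property of their law has to be maintained during training.

\section{Cross-predictability and sequential learning}

\subsection{Cross-predictability}

Let $Z=(X,Y)$ be a null sample: $X\sim P_\X$, $Y$ is a uniform sign, and $X,Y,F$ are independent. Given $F$, a true sample has density $1+yF(x)$ with respect to the law of $Z$. Thus, for $\varphi$ square integrable,
\begin{equation}\label{D}
D_F\varphi:=\E_X\varphi(X,F(X))-\E_Z\varphi(Z)=\E_Z\,YF(X)\varphi(Z).
\end{equation}

\begin{lemma}\label{corr}
$\E_F(D_F\varphi)^2\le\kappa^2\,\E_Z\varphi(Z)^2$.
\end{lemma}

\begin{proof}
Let $Z'=(X',Y')$ be an independent copy of $Z$. By Cauchy-Schwarz,
\begin{align*}
\E_F(D_F\varphi)^2&=\E_{Z,Z'}\big[Y\varphi(Z)\,Y'\varphi(Z')\;\E_FF(X)F(X')\big]\\
&\le\E_Z\varphi(Z)^2\cdot\big(\E_{X,X'}(\E_FF(X)F(X'))^2\big)^{1/2}.
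\end{align*}
The quantity under the root is $\E\,F(X)F(X')F'(X)F'(X')=\cp$. For parities, apply instead Bessel's inequality to the $2^n$ orthonormal functions $y\chi_A(x)$.
\end{proof}

\subsection{Learning from a sample}

Write $\|\cdot\|$ for the $L_1$ norm of a signed measure. For a family of measures $\nu=(\nu_z)$ indexed by samples, formula \eqref{D} defines the signed measure $D_F\nu=\E_Z\,YF(X)\nu_Z$.

\begin{lemma}\label{sample}
Let $\mu$ be a probability measure. If each $\nu_z$ has a density $f_z$ with respect to $\mu$ and $\int f_z^2\,d\mu\le M$, then $\E_F\|D_F\nu\|\le\kappa\sqrt M$.
\end{lemma}

\begin{proof}
Put $\varphi_w(z)=f_z(w)$, so that $D_F\nu$ has density $w\mapsto D_F\varphi_w$. By Cauchy-Schwarz and Lemma \ref{corr},
\[
(\E_F\|D_F\nu\|)^2\le\int\E_F(D_F\varphi_w)^2\,d\mu(w)\le\kappa^2\,\E_Z\int f_Z^2\,d\mu\le\kappa^2M.\qedhere
\]
\end{proof}

\subsection{Sequential learning}

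Consider an algorithm whose state determines the current weights. Let $K_t^F$ and $K_t^\star$ be its transition kernels at step $t$ in the true and null runs, where $K_t^\star$ does not depend on $F$. For noisy SGD, we discard a run at its first irregular step, so the kernels may have mass less than $1$. For the other algorithms, nothing is discarded and $p=0$. Starting from the common initial law, let $Q_t^F=Q_{t-1}^FK_t^F$ and $Q_t^\star=Q_{t-1}^\star K_t^\star$, and define
\[
\delta_t=\E_F\big\|Q_{t-1}^\star(K_t^F-K_t^\star)\big\| .
\]

\begin{lemma}\label{tele}
$\adv\le p+\kappa+\sum_{t=1}^T\delta_t$.
\end{lemma}

\begin{proof}
We have
\[
Q_t^F-Q_t^\star=(Q_{t-1}^F-Q_{t-1}^\star)K_t^F+Q_{t-1}^\star(K_t^F-K_t^\star).
\]
A kernel of mass at most $1$ does not increase the norm, so $\E_F\|Q_T^F-Q_T^\star\|\le\sum_t\delta_t$. Let $\rho_F(w)=\E_XF(X)h_w(X)\in[-1,1]$. Lemma \ref{corr} with $\varphi(x,y)=yh_w(x)$ gives $\E_F\rho_F(w)\le\kappa$ for every $w$. Discarded runs contribute at most $p$ to $\adv$, and $Q_T^\star$ does not depend on $F$. Hence
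\[
\adv\le p+\E_F\int\rho_F\,dQ_T^F\le p+\int\E_F\rho_F\,dQ_T^\star+\sum_t\delta_t\le p+\kappa+\sum_t\delta_t.\qedhere
\]
\end{proof}

If step $t$ reads one sample $z$ and then applies a kernel $K_t^z$, formula \eqref{D} gives
\begin{equation}\label{lin}
\delta_t=\E_F\|D_F\nu\|,\qquad\text{where }\nu_z=Q_{t-1}^\star K_t^z .
\end{equation}
The past of the null run depends on neither $F$ nor $z$. By the triangle inequality, it is therefore enough to bound \eqref{lin} after conditioning $\nu_z$ on any chosen part of this past.

\section{Negative results for deep learning}

\subsection{Proof of Theorem \ref{mem}}

By averaging, we may fix the random seed. Take the list of weight vectors so far as the state, and condition in \eqref{lin} on the state at time $t-1$. A step is described by $s$ pairs (edge, new value), allowing repeated pairs and unchanged values. So the next state lies in a set of size at most $M=(m2^b)^s$ that does not depend on $z$. Let $\mu$ be uniform on this set. Each $\nu_z$ is a point mass, so $\int f_z^2\,d\mu\le M$. Lemma \ref{sample} gives $\delta_t\le\kappa\sqrt M$, and Lemma \ref{tele} gives the first claim. Under the assumptions of the second claim, $\log M=s\cdot O(\log n)=o(|\log\cp|)$, and so $\adv\le2\,\cp^{1/4-1/24-o(1)}$. \qed

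\subsection{Proof of Theorem \ref{gd}}

The null run uses $\E_Z\psi_w(Z)$ in place of $\E_X\psi_w(X,F(X))$. From a state $w$, the two kernels are Gaussians whose means differ by $\gamma D_F\psi_w$. Lemma \ref{corr}, applied to each coordinate, gives $\E_F|D_F\psi_w|^2\le\kappa^2B^2m$. The derivative of the $\N(0,\sigma^2I)$ density in a unit direction has $L_1$ norm $\sqrt{2/\pi}/\sigma$, so $\|\N(u,\sigma^2I)-\N(v,\sigma^2I)\|\le|u-v|/\sigma$. Therefore $\delta_t\le\kappa\gamma B\sqrt m/\sigma$, and Lemma \ref{tele} concludes. \qed

\subsection{Proof of Theorem \ref{sgd}}

We first bound the effect of a small adaptive drift on a Gaussian random walk.

\begin{lemma}\label{drift}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ $\N(0,\sigma^2I)$, and let $a_j$ be a function of $\xi_1,\dots,\xi_{j-1}$ with $|a_j|\le\alpha$. For any fixed $u$, the law of $u+\sum_j(\xi_j+a_j)$ has a density $f$ with respect to $\mu=\N(u,k\sigma^2I)$, and $\int f^2\,d\mu\le e^{k\alpha^2/\sigma^2}$.
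\end{lemma}

\begin{proof}
Let $\zeta_j=\xi_j+a_j$. The $\xi_j$ can be recovered successively from the $\zeta_j$, so $a_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$. With respect to the measure $P=\N(0,\sigma^2I)^{\otimes k}$, the law of $(\zeta_1,\dots,\zeta_k)$ thus has density
\[
R=\prod_{j=1}^k\exp\Big(\frac{2\langle a_j,\zeta_j\rangle-|a_j|^2}{2\sigma^2}\Big).
\]
Under $P$ and given $\zeta_1,\dots,\zeta_{j-1}$, the square of the $j$th factor has mean $e^{|a_j|^2/\sigma^2}$. Hence $\E_PR^2\le e^{k\alpha^2/\sigma^2}$. The density $f$ is the conditional expectation of $R$ under $P$ given $u+\sum_j\zeta_j$, so Jensen's inequality concludes.
\end{proof}

The last $k$ steps of noisy SGD form such a walk, except on an unlikely event. The next lemma holds for all $P_\X$ and $P_\F$.

\begin{lemma}\label{window}
Let $\lambda=m\gamma B$, and let $k\ge1$ be an integer such that
\begin{equation}\label{cond}
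k\lambda\le1/2,\qquad k\sigma^2\le\sigma_0^2,\qquad 4\sigma\sqrt{km}\le\tau .
\end{equation}
Then noisy SGD satisfies, for every $t$,
\[
\delta_t\le e^{-m/2}+\kappa\,e^{\Delta^2/2},\qquad\text{where }\ \Delta=4k\lambda\sqrt m+\frac{\lambda}{\sigma\sqrt{km}} .
\]
\end{lemma}

\begin{proof}
{\it Conditioning.} Since $k\sigma^2\le\sigma_0^2$, we can generate $W_0$ from $W_{-k}\sim\N(w_0,(\sigma_0^2-k\sigma^2)I)$ by $k$ regular steps with zero loss. Thus $W_{t-k}$ is defined for every $t\ge1$. In \eqref{lin}, condition on the weights up to time $t-k$ and on all samples before time $t$. After renumbering, the last $k$ steps read
\[
V_j=V_{j-1}+g_j(V_{j-1})+\xi_j,\qquad j=1,\dots,k,
\]
where $g_j$ is $-\gamma$ times the gradient of the loss at that step and the $\xi_j$ are still i.i.d.\ Gaussian. Here $V_0,g_1,\dots,g_{k-1}$ are fixed, and only $g_k$ depends on $z$. The measure $\nu_z$ is the law of $V_k$ restricted to the event that all steps up to $t$ are regular. Define the noiseless trajectory by $u_0=V_0$ and $u_j=u_{j-1}+g_j(u_{j-1})$. Then $u_{k-1}$ does not depend on $z$.

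{\it Removing large noise.} Let $S_j=\xi_1+\dots+\xi_j$, let $r=2\sigma\sqrt{km}$, and let $G$ be the event that $\max_{j\le k}|S_j|\le r$. Doob's maximal inequality for the nonnegative submartingale $\exp(|S_j|^2/(4k\sigma^2))$ gives
\[
\pp(G^c)\le e^{-m}\,\E\exp\big(|S_k|^2/(4k\sigma^2)\big)=e^{-m}2^{m/2}\le e^{-m/2}.
\]
Restrict each $\nu_z$ further to the event $G$. Since $|YF(X)|=1$, this changes $\|D_F\nu\|$ by at most $e^{-m/2}$.

{\it Bounding the drift.} Suppose that $G$ holds and all steps are regular. On the cube of radius $\tau$ around $V_{j-1}$, the entries of $g_j$ and of its Jacobian are at most $\gamma B$ in absolute value. So on this cube, $|g_j|\le\lambda/\sqrt m$ and $g_j$ is $\lambda$-Lipschitz. With $d_j=g_j(V_{j-1})-g_j(u_{j-1})$, we have
\[
V_j-u_j=S_j+d_1+\dots+d_j .
\]
By induction, $|V_j-u_j|\le2r$ for all $j$. Indeed, if this holds before index $j$, then $2r\le\tau$ gives $|d_i|\le2\lambda r$ for $i\le j$, and so $|V_j-u_j|\le r+2k\lambda r\le2r$. In particular $u_{k-1}$ lies in the cube around $V_{k-1}$, and $|g_k(u_{k-1})|\le\lambda/\sqrt m$. Dividing this last gradient evenly among the $k$ steps, we obtain
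\begin{equation}\label{walk}
V_k=u_{k-1}+\sum_{j=1}^k(\xi_j+a_j),\qquad a_j=d_j+\frac{g_k(u_{k-1})}{k},\qquad |a_j|\le\alpha:=2\lambda r+\frac{\lambda}{k\sqrt m}.
\end{equation}

{\it Comparing with a Gaussian.} Define $a_j$ on all outcomes by the same formula, but replace it by $0$ whenever its norm exceeds $\alpha$. For fixed $z$, it is a function of $\xi_1,\dots,\xi_{j-1}$. By \eqref{walk}, the restricted measure $\nu_z$ is at most the law of $u_{k-1}+\sum_j(\xi_j+a_j)$. By Lemma \ref{drift}, its density with respect to $\mu=\N(u_{k-1},k\sigma^2I)$ satisfies $\int f_z^2\,d\mu\le e^{k\alpha^2/\sigma^2}=e^{\Delta^2}$. As $\mu$ does not depend on $z$, Lemma \ref{sample} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sgd}]
Take $k=\lceil\pi n/(80m\lambda)\rceil$. The number being rounded is at least $1$, and $\lambda\sigma_0^2\le\sigma^2\le2\lambda\sigma_0^2$ because $\lambda\le1$. Hence
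\[
\frac{\pi n}{80m}\le k\lambda\le\frac{\pi n}{40m},\qquad\qquad\frac{10\lambda^2}{n}\le km\sigma^2\le\frac{40\lambda^2}{n}.
\]
Since $m\ge n$, we get $k\lambda\le1/2$, then $k\sigma^2\le2k\lambda\sigma_0^2\le\sigma_0^2$, and $4\sigma\sqrt{km}\le26\lambda\le\tau$. So \eqref{cond} holds. Moreover,
\[
\Delta\le\frac{\pi\sqrt n}{10}+\sqrt{\frac n{10}}\le2\sqrt{\frac n{10}},
\]
so $\Delta^2/2\le n/5$. Lemmas \ref{tele} and \ref{window}, together with $(\ln2)/2-1/5>1/7$, give
\[
\adv\le p+2^{-n/2}+T\big(e^{-n/2}+2^{-n/2}e^{n/5}\big)\le p+3Te^{-n/7}.\qedhere
\]
\end{proof}

\end{document}
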